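\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\Leb}{\mathrm{Leb}}
\renewcommand{\Re}{\operatorname{Re}}

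\title[Mean field CCEs without commitment]{Coarse Correlated Equilibria without Commitment:\\ A Folk Theorem for Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a mean-field coarse correlated equilibrium (CCE), the players bind themselves to a moderator's lottery before it is drawn. We show that patient players need not be bound, provided that the moderator observes their states and decides what they learn about the population. We consider discounted games on the torus, with controlled drift, additive noise and a cost that is strongly convex in the control. If a strict stationary CCE exists, then every stationary CCE is a limit of exact Nash equilibria as the discount rate $r$ vanishes and the number $N$ of players tends to infinity. The moderator only sends messages, and her only sanction is silence. Conversely, if $r\to0$ and $r\log N\to\infty$, every limit of Nash equilibria under any information structure is a stationary CCE. In this regime the two sets coincide for a generic cost. In the mean field game, when a strict stationary CCE exists, giving up commitment raises the moderator's optimal cost by $O(\sqrt{r\log(1/r)})$. Examples show that the exponent $1/2$ is sharp and that observation of the states cannot be dropped.
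\end{abstract}

\maketitle

{\noindent\small\textbf{AMS 2020:} 91A16, 91A15, 91A27.}

\section{Introduction}

Mean field games (MFGs) \cite{HMC,LL} describe the Nash equilibria of large symmetric populations. These equilibria are usually inefficient, and one may ask how much can be gained by an agent who is only able to give advice. One answer comes from the coarse correlated equilibria (CCEs) of Moulin and Vial \cite{MV}. A moderator announces a lottery over recommendations. Each player then chooses between binding herself to its result and playing without seeing it.

Mean-field CCEs in continuous time were defined in \cite{CCF}, and an ergodic model was studied in \cite{CaFe}. They can outperform the MFG solution, notably in a model of emission abatement \cite{CCC}. Campi, Cannerozzi and Tzouanas \cite{CCT} wrote the choice of the best CCE as a linear program, proved that it has a solution and proposed a learning algorithm. These gains rest on commitment. A player who has seen her recommendation would in general like to disobey it, and in an agreement among sovereign countries nobody can stop her. Aumann's correlated equilibria \cite{Aumann}, studied for MFGs in \cite{BCF,CaFi}, need no commitment, but they may offer no gain at all (see Section~\ref{sec:ex1}).

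In repeated games, the usual substitute for commitment is retaliation. It fails in large populations with noise, where the crowd does not react to a single player; see \cite{Green,PRU,SW} for results of this kind. For MFGs on a fixed horizon, Lacker \cite{Lacker} and Lacker and Le Flem \cite{LLF} proved that closed-loop Nash equilibria converge to weak MFG solutions. Cardaliaguet and Rainer \cite{CR} obtained a folk theorem for approximate equilibria of ergodic $N$-player games. There the whole population punishes one deviator, which is impossible in the MFG itself.

This paper shows that information can replace commitment, and that the linear program of \cite{CCT} describes exactly what it can achieve in the long run. The moderator observes the players' states, but not their controls, and sends private messages according to an announced rule. The players observe their own states and messages, and act as they please. There are no transfers. Our setting is the torus, with the drift equal to the control, a cost that is strongly convex in the control, and a discount rate $r>0$.

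There are two main contributions. The first is an implementation result (Theorem~\ref{thm:impl}). Suppose that some stationary CCE is strict, which is the long-run form of \cite[Assumption 6.1]{CCT}. Then every stationary CCE is a limit of exact Nash equilibria, as $r\to0$ and $N\to\infty$ at arbitrary relative speeds. The case $N=\infty$ is included. The moderator redraws her lottery periodically, so that what a player knows soon becomes obsolete. She keeps an account of each player's apparent disobedience and has it repaid through costly recommendations. A player whose account leaves a prescribed band receives no messages for a while. This puts her in the position of the deviating player in the definition of a CCE. The rest of the population never reacts to her.

The second contribution is a characterization (Theorems~\ref{thm:conv} and~\ref{thm:folk}). If $r\to0$ and $r\log N\to\infty$, every limit of Nash equilibria is a stationary CCE, whatever the players observe. For a generic cost the two sets coincide, and the moderator's value without commitment converges to the optimal CCE value. In the MFG, under the strictness assumption, the loss from giving up commitment is $O(\sqrt{r\log(1/r)})$ (Corollary~\ref{cor:price}). In one example it is at least $c\sqrt r$ (Proposition~\ref{prop:sharp}).

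We are not aware of an earlier characterization of mean-field CCEs as limits of Nash equilibria. The $N$-player profiles built from CCEs in \cite{CCF,CaFe} are approximate CCEs, so they still need commitment. Several of our ingredients have precedents. Mediated dynamic games go back to Forges \cite{Forges} and Myerson \cite{Myerson}. Ball \cite{Ball} uses future information about an exogenous state as a reward, and in \cite{OSW} a mediator deters deviations by keeping bidders uncertain. Awaya and Krishna \cite{AK} bound the equilibrium payoffs of repeated games with poor monitoring by approximate CCEs. Our account combines the review strategies of Radner \cite{Radner} with the martingale incentives of Sannikov \cite{Sannikov}. A square-root rate also appears in repeated games with imperfect public monitoring \cite{HT}. The proof of the converse adapts the change of measure in \cite{Lacker}.

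\subsection*{Structure of the paper}
Section~\ref{sec:ass} lists the assumptions. Section~\ref{sec:prob} defines the games without commitment, and Section~\ref{sec:LP} the stationary CCEs. Section~\ref{sec:impl} proves the implementation theorem, and Section~\ref{sec:folk} the converse and the folk theorem. The examples are in Section~\ref{sec:ex}. Three technical proofs are deferred to Appendix~\ref{app}.

\section{Assumptions}\label{sec:ass}

Let $\T=(\R/2\pi\mathbb Z)^d$, with uniform probability measure $\Leb$. We equip $\cP(\T)$ with the $1$-Wasserstein distance $\cW$, and write $\|p-p'\|_{TV}=\sup_B|p(B)-p'(B)|$ and $\langle\varphi,p\rangle=\int\varphi\,dp$. Fix an initial law $m_0^*\in\cP(\T)$, an action set $A$, and the running costs of the players and of the moderator,
\[
f,\ f^0:\T\times\cP(\T)\times A\to\R .
\]
The letters $c$ and $C$ denote positive constants that depend only on these data and may change from line to line. The following is assumed everywhere.

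\begin{assumption}\label{ass:S}\leavevmode
\begin{enumerate}[label=(S\arabic*)]
\item $A\subset\R^d$ is compact and convex, with nonempty interior.
\item $f$ is differentiable in $a$, and $f$, $\nabla_af$ and $f^0$ are Lipschitz continuous.
\item $f^0$ is convex in $a$, and there is $c_f>0$ such that
\[
f(x,m,a')\ge f(x,m,a)+\nabla_af(x,m,a)\cdot(a'-a)+c_f|a'-a|^2 .
\]
\end{enumerate}
\end{assumption}

No monotonicity or potential structure is required. As in \cite[Sections 6--8]{CCT}, the dynamics will not depend on the measure. The torus provides the uniform mixing stated next. A \emph{feedback} is a Borel map $a:[0,\infty)\times\T\to A$. By Girsanov's theorem, $dX_t=a(t,X_t)dt+dW_t$ is well posed in law and defines a Markov process.

\begin{lemma}\label{lem:mix}
There are $C_0,c_0>0$ such that, for every feedback, the marginals of two solutions started at time $s$ from arbitrary laws satisfy $\|p_t-p'_t\|_{TV}\le C_0e^{-c_0(t-s)}$ for $t\ge s$.
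\end{lemma}
\begin{proof}
Let $P(x,\cdot)$ be the transition kernel over a unit interval. Girsanov's theorem, the Cauchy--Schwarz inequality and the positivity of the heat kernel give $P(x,B)\ge c\,\Leb(B)^2$. Hence $P(x,B)-P(y,B)=1-P(x,B^c)-P(y,B)\le1-c/4$. Now iterate.
\end{proof}

\section{Probabilistic Formulation}\label{sec:prob}

Fix $r>0$ and $2\le N<\infty$. We use the weak formulation on the canonical space. Under a reference measure $\Q$, let $X^1,\dots,X^N$ be independent Brownian motions on $\T$ with initial law $m_0^*$. Let $U$ be an independent random variable with values in a Polish space, called the moderator's \emph{seed}. Set $\cF_t=\sigma(U,X^1_s,\dots,X^N_s:s\le t)$.

\begin{definition}[Information structure]
An information structure consists of a seed and of filtrations $\cH^1,\dots,\cH^N$ with $\sigma(X^i_s:s\le t)\subseteq\cH^i_t\subseteq\cF_t$. A strategy of player $i$ is an $\cH^i$-progressively measurable process $\alpha^i$ with values in $A$.
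\end{definition}

One should think of $\cH^i$ as generated by $X^i$ and the messages sent to player $i$. Distributed and closed-loop strategies are special cases. A profile $\alpha=(\alpha^1,\dots,\alpha^N)$ defines a measure $\P^\alpha$, whose density on $\cF_t$ is the stochastic exponential of $\sum_i\int_0^t\alpha^i_s\cdot dX^i_s$. Under $\P^\alpha$,
\[
dX^i_t=\alpha^i_t\,dt+dW^i_t ,
\]
where the $W^i$ are independent Brownian motions, independent of $\cF_0$. Let $\mu_t$ be the empirical measure of all the states, and $\mu^i_t$ that of the players other than $i$. The costs of player $i$ and of the moderator are
\[
J^i(\alpha)=\E^\alpha\!\int_0^\infty\! re^{-rt}f(X^i_t,\mu^i_t,\alpha^i_t)\,dt,\qquad
J^0(\alpha)=\frac1N\sum_{i=1}^N\E^\alpha\!\int_0^\infty\! re^{-rt}f^0(X^i_t,\mu^i_t,\alpha^i_t)\,dt .
\]
A \emph{Nash equilibrium} is a profile in which each $\alpha^i$ minimizes $J^i$ over all strategies of player $i$.

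The MFG is the case $N=\infty$. There is one state $X$ and one filtration $\cH$, and the seed $U=(U^0,U^1)$ has a common and a private part. A Nash equilibrium is a strategy $\alpha$ together with the continuous flow $\mu_t=\P^\alpha(X_t\in\cdot\,|\,U^0)$, such that $\alpha$ minimizes $\beta\mapsto\E^\beta\int_0^\infty re^{-rt}f(X_t,\mu_t,\beta_t)dt$ when $\mu$ is kept fixed as a function of $U^0$. The cost $J^0$ is defined accordingly.

\begin{definition}
The \emph{outcome} of a Nash equilibrium is the law of $(\mu_{\tau+t})_{t\ge0}$ on $C([0,\infty);\cP(\T))$, where $\tau$ is an independent exponential time of rate $r$. The moderator's \emph{value without commitment} $V_{N,r}$ is the infimum of $J^0$ over all information structures and all their Nash equilibria.
\end{definition}

\begin{remark}[No commitment by the players]
Unlike in a CCE, a deviation may use every message received so far. Moreover, the measures $\P^\alpha$ are all equivalent on each $\cF_t$. No deviation leads to an off-path history, so a Nash equilibrium cannot rest on non-credible threats by the players. The moderator does follow her announced rule.
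\end{remark}

Finally, let $\varepsilon_N$ be the supremum over $m\in\cP(\T)$ of the expected $\cW$-distance between $m$ and the empirical measure of $N-1$ independent samples from $m$. Then $\varepsilon_N\to0$. We set $\varepsilon_\infty=0$.

\section{Linear Programming}\label{sec:LP}

We now write the long-run version of the linear program of \cite{CCT}. Let $\mathcal V$ be the set of measurable flows $\nu=(\nu_t)_{t\ge0}$ in $\cP(\T\times A)$ whose state marginals have a continuous version $m=(m_t)_{t\ge0}$. Convergence in $\mathcal V$ means vague convergence of $\nu_t\,dt$ and locally uniform convergence of $m$. We abbreviate $\langle f,\nu_t\rangle=\int f(x,m_t,a)\nu_t(dx,da)$, and likewise for $f^0$. With $\cL\varphi(x,a)=\frac12\Delta\varphi(x)+a\cdot\nabla\varphi(x)$, let $\cR\subset\mathcal V$ be defined by the martingale constraint
\begin{equation}\label{eq:FP}
\langle\varphi,m_t\rangle=\langle\varphi,m_0\rangle+\int_0^t\langle\cL\varphi,\nu_s\rangle\,ds,\qquad t\ge0,\ \varphi\in C^2(\T).
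\end{equation}
The initial law is free. We denote by $\cK\subset\cP(\T\times A)$ the set of constant flows in $\cR$.

The \emph{mean feedback} of $\nu\in\cR$ is $a^\nu(t,x)=\int a\,\nu_t(da|x)$, which can be chosen jointly Borel in $(\nu,t,x)$. The flow $m$ solves the Fokker--Planck equation with the bounded drift $a^\nu$. By the superposition principle \cite[Theorem 2.6]{Figalli}, it is the flow of marginals of the corresponding diffusion. In particular
\begin{equation}\label{eq:mod}
\cW(m_t,m_s)\le \max_{a\in A}|a|\,|t-s|+\sqrt{d|t-s|},
\end{equation}
so $\cR$ is compact. By Jensen's inequality, replacing the action by the mean feedback increases neither $\langle f,\nu_t\rangle$ nor $\langle f^0,\nu_t\rangle$.

Let $\cM$ be the convex compact set of probability measures on $\cR$ that are invariant under time shifts. For $\rho\in\cM$, let $\rho^x$ be the law of $m$, put $f^\rho(x,a)=\E_\rho f(x,m_0,a)$, and define
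\[
\Gamma[\rho]=\E_\rho\int_0^1\langle f,\nu_t\rangle dt,\qquad
\Gamma^0[\rho]=\E_\rho\int_0^1\langle f^0,\nu_t\rangle dt,\qquad
\Gamma^{dev}[\rho]=\min_{\kappa\in\cK}\langle f^\rho,\kappa\rangle .
\]
These functionals are continuous. The first two are linear and the third is concave.

\begin{definition}[Stationary CCE]
A measure $\rho\in\cM$ is a stationary CCE if $\Gamma[\rho]\le\Gamma^{dev}[\rho]$, and it is strict if the inequality is strict. The set of stationary CCEs is $\cE$, and $V^*=\min_{\rho\in\cE}\Gamma^0[\rho]$.
\end{definition}

The next lemma identifies $\Gamma^{dev}[\rho]$ as the best long-run cost of a player who does not see the lottery.

\begin{lemma}\label{lem:HJB}
Let $\rho\in\cM$. The minimum defining $\Gamma^{dev}[\rho]$ is attained only at $p(dx)\delta_{\beta(x)}(da)$, where $\beta:\T\to A$ is a Lipschitz feedback and $p$ is its invariant law. If $dX_t=\alpha_tdt+dW_t$ for an adapted $A$-valued process $\alpha$, and $w\ge0$ is nonincreasing and integrable, then
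\begin{equation}\label{eq:blind}
\E\int_0^\infty w(t)\big(f^\rho(X_t,\alpha_t)-\Gamma^{dev}[\rho]\big)dt\ge-Cw(0).
\end{equation}
\end{lemma}
\begin{proof}
This is the classical vanishing discount argument \cite{ABG}. The discounted value functions for the cost $f^\rho$ have oscillation at most $C$, by Lemma~\ref{lem:mix} applied to an optimal feedback. Elliptic estimates then give a constant $v$ and $\chi\in C^2(\T)$, with $|\chi|\le C$, such that
\[
\min_{a\in A}\{f^\rho(x,a)+\cL\chi(x,a)\}=v .
\]
By (S2) and (S3), the minimizer $\beta(x)$ is unique and Lipschitz. Integrating against $\kappa\in\cK$ gives $\langle f^\rho,\kappa\rangle\ge v$, with equality exactly when $a=\beta(x)$ holds $\kappa$-a.e. The invariant law is unique by Lemma~\ref{lem:mix}. It\^o's formula for $\chi(X_t)$ and an integration by parts give \eqref{eq:blind}.
\end{proof}

\begin{assumption}\label{ass:strict}
There is $\bar\rho\in\cM$ with $\bar\gamma:=\Gamma^{dev}[\bar\rho]-\Gamma[\bar\rho]>0$.
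\end{assumption}

This assumption is used only where it is stated, and constants may then depend on $\bar\gamma$. By concavity, for $\rho\in\cM$, $s\in[0,1]$ and $\rho'=(1-s)\rho+s\bar\rho$,
\begin{equation}\label{eq:slack}
\Gamma^{dev}[\rho']-\Gamma[\rho']\ge(1-s)\big(\Gamma^{dev}[\rho]-\Gamma[\rho]\big)+s\bar\gamma .
\end{equation}
Generically, the assumption fails only when there is nothing to select. To state this, note that the costs $f$ satisfying (S2) and (S3) form an open subset of the Banach space normed by the bounded-Lipschitz norms of $f$ and $\nabla_af$.

\begin{proposition}\label{prop:generic}
The set $\cE$ is nonempty, convex and compact. For all $f$ in a dense $G_\delta$ set of costs, either Assumption~\ref{ass:strict} holds or $\cE$ is a singleton.
\end{proposition}

\subsection{Relation with the finite-horizon and discounted problems}
Let $w$ be one of the weights $w^T=T^{-1}\mathbf 1_{[0,T]}$ and $w_r(t)=re^{-rt}$. Let $\cR^*$ be the set of flows in $\cR$ that start from $m_0^*$. Define $V^{LP}(w)$ as the infimum of $\E_\pi\int w(t)\langle f^0,\nu_t\rangle dt$ over all $\pi\in\cP(\cR^*)$ such that
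\begin{equation}\label{eq:LP}
\E_\pi\int_0^\infty w(t)\langle f,\nu_t\rangle dt\le\E_\pi\int_0^\infty w(t)\langle f(\cdot,m_t,\cdot),\kappa_t\rangle dt\qquad\text{for all }\kappa\in\cR^* .
\end{equation}
For $w^T$ this is the optimal CCE problem of \cite{CCT}, posed on the torus, without terminal costs and normalized by $T$. For $w_r$ it is the moderator's problem in our MFG when the players can commit.

\begin{proposition}\label{prop:LP}
Under Assumption~\ref{ass:strict}, $|V^{LP}(w^T)-V^*|\le C/T$ for large $T$, and $|V^{LP}(w_r)-V^*|\le Cr$ for small $r$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app}.

\section{Implementation without Commitment}\label{sec:impl}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:impl}
Under Assumption~\ref{ass:strict}, there are $C$, $r_0>0$ and $N_0$ with the following property. For every $\rho\in\cE$, $r\le r_0$ and $N_0\le N\le\infty$, there is an information structure with a symmetric Nash equilibrium $\alpha$ such that
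\begin{equation}\label{eq:main}
J^0(\alpha)\le\Gamma^0[\rho]+C\big(\sqrt{r\log(1/r)}+\varepsilon_N\big).
\end{equation}
The outcomes of these equilibria converge weakly to $\rho^x$ as $r\to0$ and $N\to\infty$. The messages sent to a player depend only on the seed and on her own path.
\end{theorem}

The plan is as follows. For each conjectured random flow $\mu$ close to a target flow, we define a rule for sending messages. Lemmas~\ref{lem:conc}--\ref{lem:obey} show that every exact best response is almost obedient. The flow it generates is then again close to the target (Proposition~\ref{prop:self}), and a fixed point gives the equilibrium. It matters that the accounts are computed with $\mu$ and not with the target flow. The distance between the two then does not enter the incentive to obey, and no stability property of the game is needed.

\subsection{The scheme}
We use two large constants $K$ and $K'$, which are fixed in Lemmas~\ref{lem:conc} and~\ref{lem:susp}. In those lemmas and before them, $c$ and $C$ do not depend on $K$ or $K'$. Afterwards $r_0$ is taken small and $N_0$ large, independently of $\rho$. Set
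\[
\ell=K\sqrt{r^{-1}\log(1/r)},\qquad n=\lceil1/(r\ell)\rceil,\qquad\delta=r\ell+\varepsilon_N .
\]
We may assume that $\delta$ is as small as needed, and that
\[
1/r\le n\ell\le2/r,\qquad2\le n\le\ell\le\delta/r,\qquad r\le1/\ell\le\delta,\qquad e^{-r\ell}\ge1/2 .
\]

\subsubsection*{The lottery}
Let $\rho'=(1-K'\delta)\rho+K'\delta\bar\rho$. By \eqref{eq:slack},
\begin{equation}\label{eq:gap}
\Gamma^{dev}[\rho']-\Gamma[\rho']\ge K'\bar\gamma\delta .
\end{equation}
Finitely supported measures are dense in $\cP(\cR)$, and the time shift is uniformly continuous on $[0,\ell]\times\cR$. We can therefore choose a finitely supported $\pi\in\cP(\cR)$ such that:
\begin{enumerate}[label=(L\arabic*)]
\item $|\E_\pi f(x,m_u,a)-f^{\rho'}(x,a)|\le r$ for all $u\le\ell$ and all $(x,a)$;
\item $\big|\E_\pi\int_0^\ell e^{-ru}(\langle f,\nu_u\rangle-\Gamma[\rho'])du\big|\le1$, and the same holds for $f^0$ and $\Gamma^0$;
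\item for all $u\le\ell$, the $\pi$-law of $(m_{u+t})_{t\ge0}$ is within $r$ of $(\rho')^x$ in the bounded-Lipschitz metric.
\end{enumerate}

\subsubsection*{Blocks and targets}
Let $t_j=j\ell$. \emph{Block} $j$ is the interval $I_j=[t_j,t_{j+1})$, and \emph{cycle} $k$ consists of the blocks $kn,\dots,kn+n-1$. The first block of each cycle is a \emph{settlement block}, and the others are \emph{main blocks}. We write $T_j$ for the starting time of the cycle that contains block $j$.

For each main block, the moderator draws an independent flow $\omega_j$ from $\pi$. In settlement blocks $\omega_j$ is a dummy constant. For $t$ in a main block $I_j$, the \emph{target} $\hat m_t$ and the \emph{recommended feedback} $\hat a(t,\cdot)$ are the state marginal and the mean feedback of $\omega_j$ at time $t-t_j$.

In a settlement block the target is $\hat m_t=\Leb$. The recommended feedback is one of two constants $a^+,a^-\in A$, according to an individual \emph{sign}. By (S3), these can be chosen so that
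\[
4c_1:=\int_\T\big(f(x,\Leb,a^+)-f(x,\Leb,a^-)\big)\Leb(dx)>0 .
\]
Constant drifts preserve $\Leb$. Hence, within every block, $\hat m$ is a flow of marginals for the recommended feedback. We write $\lambda_t=\hat a(t,X_t)$ for the recommended action.

\subsubsection*{Conjectured flows}
Let $\cC$ be the set of families $\mu=(\mu_t(\omega))_{t\ge0}$ such that $\mu_t$ depends only on $\omega_0,\dots,\omega_j$ for $t\le t_{j+1}$, every path satisfies \eqref{eq:mod}, and
\begin{equation}\label{eq:C}
\|\mu_t-\hat m_t\|_{TV}\le C_0e^{-c_0(t-t_j)}+r\qquad\text{for all }\omega,\ j\ge0,\ t\in I_j .
\end{equation}
This set is convex. It is compact for uniform convergence on each block along each of the finitely many histories. It is nonempty by Lemma~\ref{lem:mix}, applied to a player who always obeys and always has the sign $+$.

Let $f_N(x,m,a)$ be the expectation of $f(x,\cdot,a)$ at the empirical measure of $N-1$ independent samples from $m$, and let $f_\infty=f$. Then $f_N$ satisfies (S2) and (S3) with the same constants, and $|f_N-f|\le C\varepsilon_N$. Fix $\mu\in\cC$ and put $F_t(x,a)=f_N(x,\mu_t,a)$, so that
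\begin{equation}\label{eq:F}
|F_t(x,a)-f(x,\hat m_t,a)|\le C\big(e^{-c_0(t-t_j)}+\delta\big),\qquad t\in I_j .
\end{equation}
The \emph{benchmark} is $B_t=\int F_t(x,\hat a(t,x))\hat m_t(dx)$. In a settlement block it equals $B_t^+$ or $B_t^-$ according to the sign, and we set $\bar B_t=(B^+_t+B^-_t)/2$. In a main block we set $\bar B_t=B_t$. For a settlement block and small $\delta$, \eqref{eq:F} gives
\begin{equation}\label{eq:G}
G_j:=\int_{I_j}e^{-rt}(B^+_t-B^-_t)\,dt\ge c_1\ell e^{-rt_j}.
\end{equation}

\subsubsection*{Messages}
Let $\eta=c_1/(6e^2)$. In each block a player is either \emph{informed} or \emph{suspended}, and she is told which. She has an account $D$. At time $0$ she is informed and $D=0$. The rules are the following.
\begin{enumerate}[label=(R\arabic*)]
\item If she is informed in block $j$, she is told $\omega_0,\dots,\omega_j$ at time $t_j$.
\item If this is a settlement block, she is also told her sign, which is $+$ with probability $\frac12+D/G_j$. Her account is then reset to $0$.
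\item During an informed block, her account increases by
\[
\Delta_j=\int_{I_j}e^{-rt}\Big[\big(B_t-F_t(X_t,\lambda_t)\big)dt-\nabla_aF_t(X_t,\lambda_t)\cdot(dX_t-\lambda_t\,dt)\Big].
\]
\item At the end of an informed block $j$, she is suspended with probability
\[
\min\Big\{1,\ \big(e^{rT_j}|D|/(\eta\ell)-2\big)^+\Big\}.
\]
In that case her account is reset to $0$, she is told nothing more during the next $n$ blocks, and she is informed again afterwards.
\end{enumerate}
The draws in (R2) and (R4) use independent uniform variables, which are part of the seed. By (R4), the account entering (R2) satisfies $|D|\le3\eta\ell e^2e^{-rt_j}\le G_j/2$, so (R2) is well defined. A suspension is as long as a cycle. Therefore the informed blocks of a cycle are consecutive, and the first of them starts with a zero account.

The \emph{player's problem} is to minimize
\[
\mathcal J_\mu(\alpha)=\E^\alpha\int_0^\infty e^{-rt}F_t(X_t,\alpha_t)\,dt
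\]
over strategies adapted to her own path and messages. Let $\cG_j$ be generated by $\omega_0,\dots,\omega_j$ and by her path and messages up to and including time $t_j$. If she is informed in block $j$, she knows $\cG_j$. Let $\cG'_j$ contain, in addition, her path on $I_j$ and the decision (R4) at $t_{j+1}$.

For an informed block, let $D_j$ be the account at its start, after any reset, and let $D'_j=D_j+\Delta_j$. We have $|D_j|\le C\ell e^{-rt_j}$. Under any strategy, $e^{rt_j}\Delta_j$ is the sum of a term bounded by $C\ell$ and a Brownian integral with quadratic variation at most $C\ell$. Hence there is a constant $C_1$ such that
\begin{equation}\label{eq:over}
\xi_j:=\big(e^{rt_j}|D'_j|-C_1\ell\big)^+\quad\text{satisfies}\quad\E^\alpha[\xi_j|\cG_j]\le Ce^{-c\ell}\le r^{10}.
\end{equation}

\subsection{Incentives}
We first show that the account of an obedient player stays small.

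\begin{lemma}\label{lem:conc}
Fix $\omega$, a sign, a block $j$ and the state at time $t_j$. Let $X$ follow the recommended feedback until the end of the cycle, ignoring suspensions. If $K$ is large enough, then with probability at least $1-r^{10}$ we have $e^{rT_j}|\Delta_j+\dots+\Delta_i|\le\eta\ell$ for all blocks $i\ge j$ of the cycle.
\end{lemma}
\begin{proof}
Fix $i$. Then $e^{rT_j}(\Delta_j+\dots+\Delta_i)=S+M$. Here $M$ is a Brownian integral with quadratic variation at most $C/r$, and $S=\int_{t_j}^{t_{i+1}}g(t,X_t)dt$ for a deterministic function $g$ with $|g|\le C$ and $\langle g(t,\cdot),\hat m_t\rangle=0$. Lemma~\ref{lem:mix}, applied in each block, gives $|\E S|\le Cn$. This is at most $\eta\ell/3$ for small $r$, since $n/\ell\le2/(r\ell^2)$.

By the same lemma, the map $x\mapsto\E[\int_s^{t_{i+1}}g(t,X_t)dt\,|\,X_s=x]$ has oscillation at most $C$ for every $s$. So the Doob martingale of $S$, sampled at unit time steps, has at most $C/r$ increments, each bounded by $C$. Azuma's inequality for $S$ and the exponential inequality for $M$ give
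\[
\P(|S+M|>\eta\ell)\le4e^{-cr\ell^2}=4r^{cK^2}.
\]
There are at most $n\le1/r$ values of $i$. It suffices to choose $cK^2\ge12$.
\end{proof}

Next, a suspension costs more than the debt that it erases, up to the overshoot \eqref{eq:over}. This is the only step that uses the CCE inequality.

\begin{lemma}\label{lem:susp}
If $K'$ is large enough, then for every strategy, on the event that the player is suspended at the end of block $j$,
\[
\E^\alpha\Big[\int_{t_{j+1}}^{t_{j+1+n}}e^{-rt}\big(F_t(X_t,\alpha_t)-\bar B_t\big)dt\,\Big|\,\cG'_j\Big]\ge C_1\ell e^{-rt_j}.
\]
\end{lemma}
\begin{proof}
All expectations are conditional on $\cG'_j$. Let $w(t)=e^{-r(t-t_{j+1})}$ on the period of suspension and $w=0$ elsewhere, so that $\int w\ge1/(2r)$. This period contains one settlement block and $n-1$ main blocks. During it, $(X,\alpha)$ is independent of the new draws $\omega_{j+1},\dots,\omega_{j+n}$. We use \eqref{eq:F} and (L1) in the main blocks, and the boundedness of $f$ in the settlement block. The total error is at most $C(n+\delta n\ell+\ell)\le C\delta/r$. By \eqref{eq:blind},
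\[
\E^\alpha\!\int wF_t(X_t,\alpha_t)\,dt\ge\E^\alpha\!\int wf^{\rho'}(X_t,\alpha_t)\,dt-\frac{C\delta}r\ge\Gamma^{dev}[\rho']\int w-\frac{C\delta}r .
\]
In the same way, \eqref{eq:F}, Jensen's inequality and (L2) give $\E\int w\bar B_t\,dt\le\Gamma[\rho']\int w+C\delta/r$. By \eqref{eq:gap}, the difference is at least $(K'\bar\gamma/2-C)\delta/r$. Choose $K'$ so that $K'\bar\gamma/2-C\ge2C_1$, and recall that $\delta/r\ge\ell$ and $e^{-r\ell}\ge1/2$.
\end{proof}

Call block $j$ \emph{regular} if the player is informed in it and $e^{rT_j}|D_j|\le\eta\ell$.

\begin{lemma}\label{lem:obey}
Let $\alpha$ minimize $\mathcal J_\mu$. Then, almost surely on the event that block $j$ is regular,
\[
\E^\alpha\Big[\int_{I_j}|\alpha_t-\lambda_t|^2dt\,\Big|\,\cG_j\Big]\le r^8 .
\]
\end{lemma}
\begin{proof}
For an informed block $j$ and an arbitrary strategy $\alpha$, define
\begin{gather*}
b_j=\E\Big[\int_{t_{j+1}}^\infty e^{-rt}\bar B_t\,dt\,\Big|\,\omega_0,\dots,\omega_j\Big],\qquad
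Y_j=D_j+\int_{I_j}e^{-rt}B_t\,dt+b_j,\\
Z_j^\alpha=\E^\alpha\Big[\int_{t_j}^\infty e^{-rt}F_t(X_t,\alpha_t)\,dt\,\Big|\,\cG_j\Big].
\end{gather*}
We compare the true continuation cost $Z^\alpha_j$ with the promised one, $Y_j$. Note that $|Y_j|\le Ce^{-rt_j}/r$.

\textbf{Step 1}. By (R3), and since $dX_t-\lambda_tdt=(\alpha_t-\lambda_t)dt+dW_t$, the strong convexity (S3) gives
\begin{equation}\label{eq:one}
\E^\alpha\Big[\int_{I_j}e^{-rt}F_t(X_t,\alpha_t)dt+D'_j+b_j\,\Big|\,\cG_j\Big]\ge Y_j+c_f\,\E^\alpha\Big[\int_{I_j}e^{-rt}|\alpha_t-\lambda_t|^2dt\,\Big|\,\cG_j\Big],
\end{equation}
with equality if $\alpha=\lambda$ on $I_j$. Let $j'\in\{j+1,j+1+n\}$ be the next informed block, and set
\[
R_j=\E^\alpha\Big[\int_{t_{j+1}}^{t_{j'}}e^{-rt}F_t(X_t,\alpha_t)dt+Y_{j'}\,\Big|\,\cG'_j\Big]-D'_j-b_j .
\]
If the player is not suspended, then $R_j=0$. This is clear when $j+1$ is a main block. When it is a settlement block, (R2) makes the mean of $\int_{I_{j+1}}e^{-rt}B_tdt$ equal to $\int_{I_{j+1}}e^{-rt}\bar B_tdt+D'_j$. If she is suspended, she returns with a zero account, and Lemma~\ref{lem:susp} gives the first of the inequalities
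\begin{equation}\label{eq:R}
-\xi_j\le e^{rt_j}R_j\le C/r+\xi_j .
\end{equation}
The second follows from the boundedness of $f$.

\textbf{Step 2}. We sum \eqref{eq:one} over the informed blocks $i\ge j$. The terms $Y_i$ with $i>j$ telescope, up to the remainders $R_i$. We keep only the first quadratic term. Since $\sum_{i\ge j}e^{-rt_i}\le e^{-rt_j}/r$, \eqref{eq:over} and \eqref{eq:R} show that every strategy satisfies
\begin{equation}\label{eq:lower}
Z^\alpha_j\ge Y_j+c_f\,\E^\alpha\Big[\int_{I_j}e^{-rt}|\alpha_t-\lambda_t|^2dt\,\Big|\,\cG_j\Big]-r^9e^{-rt_j}.
\end{equation}

\textbf{Step 3}. Let block $j$ be regular. Suppose that from $t_j$ on the player obeys whenever she is informed. Then \eqref{eq:one} is always an equality. By (R4), a suspension requires $e^{rT_i}|D'_i|>2\eta\ell$. By Lemma~\ref{lem:conc}, this has conditional probability at most $r^{10}$ in the current cycle and in each later one. Each cycle lasts at least $1/r$. So the same summation, with the upper bound in \eqref{eq:R}, shows that her continuation cost is at most $Y_j+Cr^9e^{-rt_j}$.

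\textbf{Step 4}. Let $\alpha$ be optimal. Consider the event that block $j$ is regular and $Z^\alpha_j>Y_j+Cr^9e^{-rt_j}$. The player knows at time $t_j$ whether it occurs, and she could switch to obedience on it. Hence it is null. Together with \eqref{eq:lower}, this bounds the conditional expectation in the statement by $Cr^9\le r^8$.
\end{proof}

\begin{proposition}\label{prop:self}
Let $\mu\in\cC$ and let $\alpha$ minimize $\mathcal J_\mu$. Then the flow $\Phi(\mu)_t=\P^\alpha(X_t\in\cdot\,|\,\omega)$ belongs to $\cC$. Moreover, $\E^\alpha\int_{I_j}|\alpha_t-\lambda_t|dt\le1$ for every main block.
\end{proposition}
\begin{proof}
The flow $\Phi(\mu)$ is adapted and satisfies \eqref{eq:mod}. Fix $\omega$. The path in block $j$ is conditionally independent of the later draws given $\cG_j$, so Lemma~\ref{lem:obey} remains true conditionally on $\omega$.

Consider a cycle, and condition also on the past at the start of its first informed block, if there is one. Call the cycle \emph{bad} if $e^{rT_i}|D'_i|>\eta\ell$ for one of its informed blocks $i$. Let $\sigma$ be the end of the first such block, or the end of the cycle if there is none. All blocks from the first informed one up to $\sigma$ are regular, and no suspension occurs before $\sigma$. By Girsanov's theorem and Lemma~\ref{lem:obey}, the relative entropy of the law of the path stopped at $\sigma$, with respect to its law under obedience, is
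\[
\tfrac12\,\E^\alpha\int^\sigma|\alpha_t-\lambda_t|^2dt\le nr^8\le r^7 .
\]
By Pinsker's inequality and Lemma~\ref{lem:conc}, we can couple the actual and the obedient path so that, with probability at least $1-r^{7/2}-r^{10}\ge1-r^3$, the cycle is not bad and the two paths agree until its end.

If cycle $k-1$ is not bad, or if $k=0$, the player is informed from the start of cycle $k$. Hence, given $\omega$, her path in cycle $k$ can be coupled to agree with that of an obedient player with probability at least $1-2r^3$. Lemma~\ref{lem:mix} now gives \eqref{eq:C} for $\Phi(\mu)$. Also, each block is regular with probability at least $1-2r^3$. Therefore $\E^\alpha\int_{I_j}|\alpha_t-\lambda_t|dt\le\sqrt{\ell r^8}+C\ell r^3\le1$.
\end{proof}

The last ingredient is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:BR}
For each $\mu\in\cC$, the functional $\mathcal J_\mu$ has a minimizer, and $\Phi(\mu)$ does not depend on which minimizer is chosen. The map $\Phi$ is continuous on $\cC$.
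\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:impl}]
By Proposition~\ref{prop:self}, Lemma~\ref{lem:BR} and the Schauder--Tychonoff theorem, there is $\mu\in\cC$ with $\Phi(\mu)=\mu$. Let $\alpha$ minimize $\mathcal J_\mu$. For $N=\infty$ this is a Nash equilibrium, with $U^0=\omega$.

For finite $N$, apply (R1)--(R4) to each player, with the same $\omega$ and independent uniform variables. Under any profile, the players' paths and messages are independent given $\omega$, because the Girsanov density factorizes. Suppose that the players other than $i$ use $\alpha$. Given $\omega$, their states at time $t$ are independent samples from $\mu_t$, and they are independent of player $i$. Her cost under any strategy $\beta$ is thus $r\mathcal J_\mu(\beta)$. So $(\alpha,\dots,\alpha)$ is a Nash equilibrium.

We now estimate $J^0$. The settlement blocks have total weight at most $2r\ell$ under $re^{-rt}dt$. For a main block $j$, we use \eqref{eq:C}, Proposition~\ref{prop:self}, Jensen's inequality and (L2). Its contribution is at most
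\[
re^{-rt_j}\Big(\Gamma^0[\rho']\int_0^\ell e^{-ru}du+C(1+\delta\ell)\Big).
\]
Summing gives $J^0\le\Gamma^0[\rho']+C\delta\le\Gamma^0[\rho]+C\delta$, which is \eqref{eq:main}.

It remains to identify the limit of the outcomes. Write $\mu^N$ for the empirical flow, with $\mu^\infty=\mu$. Under any profile,
\begin{equation}\label{eq:tight}
\E\,\cW(\mu^N_t,\mu^N_s)^4\le C|t-s|^2\qquad\text{for }|t-s|\le1,
\end{equation}
so the outcomes are tight. Fix $S>0$. With probability tending to one, $\tau$ lies in a main block $I_j$ and $\sqrt\ell\le\tau-t_j<\ell-S$. By \eqref{eq:C} and the conditional independence, $\E\,\cW(\mu^N_{\tau+t},\hat m_{\tau+t})\to0$ for each $t\le S$. By (L3), and since $\rho'\to\rho$, the finite-dimensional distributions converge to those of $\rho^x$.
\end{proof}

\section{The Folk Theorem}\label{sec:folk}

We now show that no other information structure can do more. Assumption~\ref{ass:strict} is not needed for this. We allow $N_k=\infty$, with $\log\infty=\infty$.

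\begin{theorem}\label{thm:conv}
Let $r_k\to0$ and $r_k\log N_k\to\infty$. For each $k$, take a Nash equilibrium of the game $(N_k,r_k)$ under an arbitrary information structure. Then there is $\rho\in\cE$ such that, along a subsequence, the outcomes converge to $\rho^x$ and the moderator's costs converge to $\Gamma^0[\rho]$.
\end{theorem}
\begin{proof}
We omit the index $k$, and first take $N$ finite.

\textbf{Step 1}. Let $\nu_t=\frac1N\sum_i\delta_{(X^i_t,\alpha^i_t)}$. By \eqref{eq:tight}, the laws of $(\nu_{\tau+t})_{t\ge0}$ are tight on $\mathcal V$. Let $\rho$ be a subsequential limit. The laws of $\tau$ and $\tau+s$ differ by at most $rs$ in total variation, so $\rho$ is shift invariant. The defect in \eqref{eq:FP} is a martingale with variance $O(t/N)$, so $\rho(\cR)=1$. Since $\cW(\mu_t^i,\mu_t)\le C/N$,
\[
\frac1N\sum_{i=1}^NJ^i(\alpha)=\E^\alpha\int_0^1\langle f,\nu_{\tau+t}\rangle dt+O(r+1/N)\longrightarrow\Gamma[\rho].
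\]
In the same way $J^0(\alpha)\to\Gamma^0[\rho]$.

\textbf{Step 2}. Let $\beta$ and $p$ be given by Lemma~\ref{lem:HJB} for this $\rho$. Let $p_t$ be the marginals of the diffusion with drift $\beta$ started from $m_0^*$. The strategy $\beta(X^i_t)$ is available to player $i$ under every information structure. Let $\zeta^i_t$ be the density on $\cF_t$, with respect to $\P^\alpha$, of the law obtained when she switches to it. It is the stochastic exponential of $\int(\beta(X^i)-\alpha^i)\cdot dW^i$, so $\E^\alpha(\zeta^i_t)^2\le e^{Ct}$.

For $i\ne j$, the product $\zeta^i_t\zeta^j_t$ is the density of the law obtained when both players switch. Under that law, $X^i$ and $X^j$ are independent diffusions with drift $\beta$. For bounded $\varphi$, the variables $\zeta^i_t\varphi(X^i_t)$ are therefore uncorrelated under $\P^\alpha$, with mean $\langle\varphi,p_t\rangle$. Hence
\[
\E^\alpha\Big|\frac1N\sum_i\zeta^i_t\varphi(X^i_t)-\langle\varphi,p_t\rangle\Big|^2\le\|\varphi\|_\infty^2\,\frac{e^{Ct}}N .
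\]
Apply this to $\varphi=f(\cdot,m,\beta(\cdot))$, for $m$ in a finite $\epsilon$-net of $\cP(\T)$. Since $f$ is Lipschitz and $\E^\alpha\zeta_t^i=1$,
\[
\Big|\frac1N\sum_i\E^\alpha\big[\zeta^i_tf(X^i_t,\mu^i_t,\beta(X^i_t))\big]-\E^\alpha\langle f(\cdot,\mu_t,\beta),p_t\rangle\Big|\le C\epsilon+C_\epsilon\frac{e^{Ct}}{\sqrt N}.
\]
Fix $R>0$. Because $r\log N\to\infty$, the last term tends to zero uniformly in $t\le R/r$. The times $t>R/r$ have weight $e^{-R}$, and $p_t\to p$ by Lemma~\ref{lem:mix}. Let $k\to\infty$, and then $\epsilon\to0$ and $R\to\infty$. The average over $i$ of the deviation costs converges to
\[
\lim_k\E^\alpha\langle f(\cdot,\mu_\tau,\beta),p\rangle=\langle f^\rho(\cdot,\beta),p\rangle=\Gamma^{dev}[\rho].
\]
The Nash property gives $\Gamma[\rho]\le\Gamma^{dev}[\rho]$.

For $N=\infty$, let $\nu_t$ be the law of $(X_t,\alpha_t)$ given $U^0$. Step 1 is unchanged. In Step 2 the deviator's state is independent of $\mu$, so no approximation is needed.
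\end{proof}

\begin{theorem}[Folk theorem]\label{thm:folk}
Suppose that Assumption~\ref{ass:strict} holds or that $\cE$ is a singleton, as is the case for a dense $G_\delta$ set of costs $f$. Let $r_k\to0$ and $r_k\log N_k\to\infty$. Then the set of limit points of outcomes of Nash equilibria of the games $(N_k,r_k)$, over all information structures, is exactly $\{\rho^x:\rho\in\cE\}$. Moreover, $V_{N_k,r_k}\to V^*$.
\end{theorem}
\begin{proof}
Under Assumption~\ref{ass:strict}, combine Theorems~\ref{thm:impl} and~\ref{thm:conv}. If $\cE$ is a singleton, Theorem~\ref{thm:conv} suffices, because each game has a Nash equilibrium without messages (Remark~\ref{rem:exist}). Genericity is Proposition~\ref{prop:generic}.
\end{proof}

\begin{corollary}[The value of commitment]\label{cor:price}
Under Assumption~\ref{ass:strict}, for small $r$,
\[
0\le V_{\infty,r}-V^{LP}(w_r)\le C\sqrt{r\log(1/r)} .
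\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:impl} and Proposition~\ref{prop:LP}. In any Nash equilibrium, the flow of laws of $(X_t,\alpha_t)$ given $U^0$ satisfies \eqref{eq:LP}, because the player may use the mean feedback of any $\kappa\in\cR^*$. This gives the lower bound.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:impl} uses the infinite horizon. It also uses that a suspended player learns nothing about the population, in line with the information given to deviators in \cite{CCT}. We make no claim for finite horizons, for drifts that depend on the measure, or for players who observe their running costs. We do not know whether the logarithm in Corollary~\ref{cor:price} is needed.
\end{remark}

\section{Examples}\label{sec:ex}

Let $d=1$, $A=[-\bar a,\bar a]$ and $z(m)=\int e^{iy}m(dy)$. For $\theta>0$ and $b\ge0$, consider
\[
f(x,m,a)=L(x,m,a)+\theta|z(m)|^2-b\Re z(m),\qquad L(x,m,a)=\tfrac12a^2-\theta\Re\big(e^{-ix}z(m)\big).
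\]
Up to a constant, $f=\frac12a^2+\frac\theta2|e^{ix}-z|^2+\frac\theta2|z|^2-b\Re z$. This is a periodic version of the emission abatement game of \cite{CCC,CCT}, with the Kuramoto interaction of \cite{CCS}. Only $L$ matters for a player's incentives.

For $|s|\le\bar a$, the feedback $-s\sin x$ has an invariant law $m^s$ with density proportional to $e^{2s\cos x}$. Let $\kappa^s\in\cK$ be the corresponding flow. The function $u(s)=z(m^s)$ is real, smooth and odd, and $u(s)=s+O(s^3)$. Testing \eqref{eq:FP} with $\cos x$ gives $\langle\frac12a^2,\kappa^s\rangle=su(s)/4$.

\subsection{Example 1: the moderator must observe the states}\label{sec:ex1}
Call an information structure of the MFG \emph{exogenous} if $\cH_t=\sigma(X_s:s\le t)\vee\mathcal S_t$ for a filtration $\mathcal S$ contained in $\sigma(U)$. This covers correlated equilibria in Aumann's sense, with public or private signals revealed at arbitrary times.

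\begin{proposition}
Let $\bar a=1/16$, $\theta=1/3$, $m_0^*=\Leb$ and $f^0=f$, and let $b>0$ be small. Then Assumption~\ref{ass:strict} holds and $\lim_{r\to0}V_{\infty,r}\le-b^2/2$. In contrast, for every $r>0$, every Nash equilibrium of the MFG under an exogenous information structure has $\alpha=0$ and $J^0=0$.
\end{proposition}
\begin{proof}
Let $q^2=(1+\bar a)/2=17/32$. For $\kappa\in\cK$, testing \eqref{eq:FP} with $\cos2x$ and $\cos x$ gives $\langle\sin^2x,\kappa\rangle\le q^2$ and $|\langle\cos x,\kappa\rangle|\le2q\langle a^2,\kappa\rangle^{1/2}$. Hence $\langle\frac12a^2-H\cos x,\kappa\rangle\ge-\frac{17}{16}H^2$ for all $H\in\R$. Take $\rho=\frac23\delta_{\kappa^{2b}}+\frac13\delta_{\kappa^0}$. The deviator faces $H=\frac23\theta u(2b)=\frac49b+O(b^3)$, while an obedient player pays on average $-\frac29b^2+O(b^4)$ for $L$. Thus
\[
\Gamma^{dev}[\rho]-\Gamma[\rho]\ge\big(\tfrac29-\tfrac{17}{81}\big)b^2+O(b^4)>0,\qquad\Gamma[\rho]=-\tfrac23b^2+O(b^4).
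\]
The first claim follows from Theorem~\ref{thm:folk}.

Now fix an equilibrium under an exogenous information structure. Put $z_t=z(\mu_t)$ and $\|\cdot\|^2=\E\int_0^\infty e^{-rt}|\cdot|^2dt$. For any strategy $\alpha$, It\^o's formula gives $|\E^\alpha[e^{2iX_t}|U]|\le\bar a$. So, for every $U$-measurable angle $\phi$,
\begin{equation}\label{eq:sin}
\big|\E^\alpha[\sin^2(X_t-\phi)|U]-\tfrac12\big|\le\bar a/2 .
\end{equation}
The process $y_t=\E^\alpha[e^{iX_t}|U]$ solves $y'_t=-y_t/2+i\,\E^\alpha[\alpha_te^{iX_t}|U]$ with $y_0=0$. By \eqref{eq:sin}, $|y_t|'\le-|y_t|/2+q\,\E^\alpha[\alpha_t^2|U]^{1/2}$. Therefore $|y_t|\le2q\bar a$ and $\|y\|\le2q\|\alpha\|$. At the equilibrium, $z_t=\E[y_t|U^0]$. Define progressively measurable versions of
\[
h_t=\theta\,\E\Big[\int_t^\infty e^{-(r+1/2)(s-t)}z_s\,ds\,\Big|\,\mathcal S_t\Big],\qquad g_t=\Re\big(ie^{iX_t}\bar h_t\big).
\]
Then $\|h\|\le2\theta\|z\|$ and $|g_t|\le4\theta q\bar a\le\bar a$, so $g$ is a strategy.

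Under any strategy, the law of $U$ given $\cH_t$ is its law given $\mathcal S_t$, because the Girsanov density is $\cH_t$-measurable. Solving the equation for $y$ and using Fubini's theorem, we get
\[
\E^\alpha\!\int_0^\infty\! e^{-rt}L(X_t,\mu_t,\alpha_t)dt=\E^\alpha\!\int_0^\infty\! e^{-rt}\big(\tfrac12\alpha_t^2-\alpha_tg_t\big)dt=\tfrac12\|\alpha-g\|^2-\tfrac12\|g\|^2 .
\]
By \eqref{eq:sin}, $\|g\|^2$ lies between $\frac{1-\bar a}2\|h\|^2$ and $\frac{1+\bar a}2\|h\|^2$ under every strategy. Comparing the equilibrium strategy with $g$ gives $\|\alpha-g\|^2\le\bar a\|h\|^2$, and so $\|\alpha\|\le(q+\frac14)\|h\|$. Thus $\|z\|\le\frac43q(q+\frac14)\|z\|$. Since $\frac43q(q+\frac14)<1$, we conclude that $z=0$, $h=0$ and $\alpha=0$.
\end{proof}

\subsection{Example 2: the exponent is sharp}
Here the moderator wants the population to rest at one of two states. Switching between them is costly to her. If it is rare, however, a player can exploit for a long time what she already knows.

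\begin{proposition}\label{prop:sharp}
Let $\bar a=1$, $b=0$, $u_1=u(1)$, $\theta=1/(4u_1)$, and
\[
f^0(x,m,a)=\min\{\cW(m,m^{1}),\cW(m,m^{-1})\}+\big|a+u_1^{-1}\Re z(m)\sin x\big| .
\]
Then Assumption~\ref{ass:strict} holds, and $V_{\infty,r}-V^{LP}(w_r)\ge c\sqrt r$ for small $r$.
\end{proposition}
\begin{proof}
For the lottery $\frac12(\delta_{\kappa^s}+\delta_{\kappa^{-s}})$ we have $\Gamma-\Gamma^{dev}=u(s)(s/4-\theta u(s))$. This is negative for small $s>0$, because $\theta>1/4$. It vanishes for $s=1$. So Assumption~\ref{ass:strict} holds and $V^*=0$. By Proposition~\ref{prop:LP}, it suffices to prove that every Nash equilibrium $(\alpha,\mu)$ of the MFG has $\epsilon:=J^0\ge c\sqrt r$.

Let $\phi(t)=\E^\alpha f^0(X_t,\mu_t,\alpha_t)$ and $y_t=\Re z(\mu_t)$. The mean of $L$ vanishes at $\kappa^{1}$ and at $\kappa^{-1}$. By Lipschitz continuity,
\begin{equation}\label{eq:L}
|\E^\alpha L(X_t,\mu_t,\alpha_t)|\le C\phi(t).
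\end{equation}
Let $\Psi(y)=\int_0^y\big||v|-u_1\big|\,dv$. The function $y-u_1\Psi(y)/\Psi(u_1)$ is Lipschitz on $[-1,1]$ and vanishes at $\pm u_1$. Also $|y'_t|\le3/2$ and $\E\big||y_t|-u_1\big|\le\phi(t)$. Hence, for $v\ge t$,
\begin{equation}\label{eq:pers}
\E|y_v-y_t|\le C\Big(\phi(t)+\phi(v)+\int_t^v\phi\Big).
\end{equation}

Fix $t\le1/r$ and let $\ell=r^{-1/2}$. Consider the deviation that follows $\alpha$ until time $t$, plays $-s\cos(X_t)\sin(X_v)$ for $v\in[t,t+\ell]$, and plays $0$ afterwards. Put $\psi(m)=\int u(s\cos x)m(dx)$, so that $\psi(m^{\pm1})=\pm(su_1+O(s^3))$. Fix $s>0$ so small that $c_2:=\theta u_1\psi(m^1)-s^2/2>0$. For $v\in[t,t+\ell]$, Lemma~\ref{lem:mix} bounds the deviator's expected value of $L$ by
\[
\frac{s^2}2-\theta\,\E[y_v\psi(\mu_t)]+Ce^{-c_0(v-t)}\le-c_2+C\big(\phi(t)+\E|y_v-y_t|+e^{-c_0(v-t)}\big).
\]
For $v>t+\ell$ it is at most $Ce^{-(v-t-\ell)/2}$. The deviation is not profitable. With \eqref{eq:L} and \eqref{eq:pers}, this gives
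\[
c\ell\le1+\int_t^\infty e^{-r(v-t)}\phi(v)\,dv+\ell\Big(\phi(t)+\int_t^{t+\ell}\phi\Big).
\]
Average over $t\in[0,1/r]$ and use $\int_0^\infty re^{-rv}\phi(v)dv=\epsilon$. We obtain $c\ell\le1+C\epsilon/r+C\ell^2\epsilon$. Since $\ell^2=1/r$, it follows that $\epsilon\ge c\sqrt r$ for small $r$.
\end{proof}

\appendix
\section{Technical Results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The function $(\rho,\kappa)\mapsto\Gamma[\rho]-\langle f^\rho,\kappa\rangle$ is continuous on $\cM\times\cK$ and affine in each variable. By the minimax theorem, used as in \cite{HS,CCF},
\begin{equation}\label{eq:mm}
\min_{\rho\in\cM}\big(\Gamma[\rho]-\Gamma^{dev}[\rho]\big)=\max_{\kappa\in\cK}\min_{\rho\in\cM}\big(\Gamma[\rho]-\langle f^\rho,\kappa\rangle\big).
\end{equation}
Taking $\rho=\delta_\kappa$ shows that this value is at most $0$. So $\cE$ is nonempty. It is convex and compact because $\Gamma-\Gamma^{dev}$ is convex and continuous.

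Let $O$ be the set of costs that satisfy Assumption~\ref{ass:strict}. Let $O_k$ be the set of costs for which $\cE$ has diameter less than $1/k$, in a fixed metric on $\cM$. The set $O$ is open. So is $O_k$, because $f\mapsto\cE$ has closed graph and $\cM$ is compact. The set of costs in the statement is the $G_\delta$ set $\bigcap_k(O\cup O_k)$, and we show that it is dense.

Let $f\notin O$. By \eqref{eq:mm}, there is $\kappa^*\in\cK$ with $\langle f^\rho,\kappa^*\rangle\le\Gamma[\rho]$ for all $\rho\in\cM$. (This is a Minty condition; its duality with strict CCEs in finite games is discussed in \cite{AFSZ}.) Taking $\rho\in\cE$ shows that $\kappa^*$ attains $\Gamma^{dev}[\rho]$. By Lemma~\ref{lem:HJB}, it is given by a Lipschitz feedback $\beta$. The costs $f_\epsilon=f+\epsilon|a-\beta(x)|^2$ satisfy (S2) and (S3) and converge to $f$. If $\rho$ is a stationary CCE for $f_\epsilon$, the deviation $\kappa^*$ gives
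\[
\Gamma[\rho]+\epsilon\,\E_\rho\int_0^1\langle|a-\beta(x)|^2,\nu_t\rangle dt\le\langle f^\rho,\kappa^*\rangle\le\Gamma[\rho].
\]
So $\rho$-almost every flow uses the feedback $\beta$. By Lemma~\ref{lem:mix} and stationarity, $\rho=\delta_{\kappa^*}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LP}]
Let $\epsilon=w(0)$, which is $1/T$ or $r$.

For the upper bound, mix an optimal stationary CCE with $\bar\rho$, with weight $s$, and call the result $\rho'$. Draw $\nu$ from $\rho'$ and run its mean feedback from $m_0^*$. By Lemma~\ref{lem:mix} and Jensen's inequality, the two weighted costs are at most $\Gamma[\rho']+C\epsilon$ and $\Gamma^0[\rho']+C\epsilon$. By Lemma~\ref{lem:mix} and \eqref{eq:blind}, every deviation costs at least $\Gamma^{dev}[\rho']-C\epsilon$. By \eqref{eq:slack}, condition \eqref{eq:LP} holds for $s=2C\epsilon/\bar\gamma$. Hence $V^{LP}(w)\le V^*+C\epsilon$.

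For the lower bound, let $\pi$ satisfy \eqref{eq:LP}. Take restart times on $\R$: a uniformly shifted grid of mesh $T$ for $w^T$, and a Poisson process of rate $r$ for $w_r$. In both cases the time since the last restart has density $w$. At each restart, draw an independent flow from $\pi$ and use its mean feedback until the next restart. By Lemma~\ref{lem:mix}, the marginals of the solution started at time $t_0$ converge as $t_0\to-\infty$. The law of the limit flow is some $\rho\in\cM$.

At time $u$ after a restart, the state law is within $C_0e^{-c_0u}$ of the marginal of the drawn flow. Therefore $\Gamma[\rho]$ and $\Gamma^0[\rho]$ exceed the weighted costs under $\pi$ by at most $C\epsilon$. Also, $f^\rho(x,a)$ is within $C\epsilon$ of $\E_\pi\int w(t)f(x,m_t,a)dt$. Apply \eqref{eq:LP} to the flow generated from $m_0^*$ by the feedback $\beta$ of Lemma~\ref{lem:HJB}. This gives $\Gamma[\rho]\le\Gamma^{dev}[\rho]+C\epsilon$. By \eqref{eq:slack}, mixing $\rho$ with $\bar\rho$, with weight $C\epsilon/\bar\gamma$, gives an element of $\cE$. Hence $V^*\le V^{LP}(w)+C\epsilon$.
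\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BR}]
We parametrize strategies by their Girsanov densities, following Bene\v s \cite{Benes}.

\textbf{Step 1}. A \emph{history} $h$ of length $j$ lists the draws $\omega_i$, the statuses and the signs in the blocks $0,\dots,j$. There are finitely many histories of each length. The list $o(h)$ of the player's messages is a function of $h$ that does not depend on $\mu$. A strategy assigns to each list of messages of length $j$ an $A$-valued process on $I_j$, progressively measurable with respect to $X$. Let $\alpha^h$ be the concatenation of these processes along $o(h)$, and let $\zeta^h$ be the stochastic exponential of $\int\alpha^h\cdot dX$ on $[0,t_{j+1}]$.

Let $q^h_\mu\in[0,1]$ be the product of the probabilities that $\pi$, (R2) and (R4) give to the entries of $h$. We truncate the probability in (R2) to $[0,1]$, which matters only where the product is already zero. Then $q^h_\mu$ is a function of $X$ on $[0,t_j]$. The joint law of the history and of the path up to $t_{j+1}$ has density $q_\mu^h\zeta^h_{t_{j+1}}$ with respect to the product of counting measure and Wiener measure. Thus
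\[
\mathcal J_\mu=\sum_{j\ge0}\ \sum_{h\text{ of length }j}\ \int_{I_j}e^{-rt}\,\E^\Q\big[q^h_\mu\,\zeta^h_t\,F_t(X_t,\alpha^h_t)\big]dt ,
\]
where $F$ is evaluated along $h$. The blocks from $j$ on contribute at most $Ce^{-rt_j}/r$ in absolute value, uniformly in $\mu$ and in the strategy.

\textbf{Step 2}. Let $\mathcal Z\subset\prod_hL^2(\Q)$ be the set of all families of terminal densities. It does not depend on $\mu$, and it is bounded in each coordinate. We have $d\zeta^h=\zeta^h\alpha^h\cdot dX$. So a convex combination of two families is generated by the corresponding $\zeta$-weighted average of the two strategies. This average takes values in $A$ and depends on $h$ only through $o(h)$. Hence $\mathcal Z$ is convex, and $\mathcal J_\mu$ is convex on $\mathcal Z$ by (S3).

Suppose that $\zeta^k\to\zeta$ strongly in each coordinate. By It\^o's isometry, $\zeta^k\alpha^k$ converges in $L^2(dt\otimes\Q)$. Since $A$ is compact, the limit has the form $\zeta\alpha$ for a strategy $\alpha$. Then $\zeta$ is the density of $\alpha$. In particular it is positive, so $\alpha^k\to\alpha$ in measure. Thus $\mathcal Z$ is strongly closed and $\mathcal J_\mu$ is strongly continuous. It follows that $\mathcal Z$ is weakly compact and $\mathcal J_\mu$ is weakly lower semicontinuous. A minimizer therefore exists.

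By strong convexity, two minimizers satisfy $\alpha^h=\tilde\alpha^h$ a.e.\ on $I_j\times\{q^h_\mu>0\}$ for each $h$ of length $j$; otherwise their midpoint would cost less. The weights $q_\mu^h$ decrease along a history. Hence $q^h_\mu\zeta^h=q_\mu^h\tilde\zeta^h$ for all $h$, and $\Phi(\mu)$ is well defined.

\textbf{Step 3}. Let $\mu^k\to\mu$ in $\cC$. Then $F$ and $\nabla_aF$ converge uniformly on each block, so the increments $\Delta_j$ converge in $\Q$-probability along each history. The probabilities in (R2) and (R4) are continuous functions of the account and of $G_j$, which is bounded below by \eqref{eq:G}. Hence $q^h_{\mu^k}\to q^h_\mu$ in $L^2(\Q)$, and $\mathcal J_{\mu^k}\to\mathcal J_\mu$ uniformly on $\mathcal Z$.

Every weak limit point $\zeta$ of minimizers $\zeta^k$ of $\mathcal J_{\mu^k}$ is therefore a minimizer of $\mathcal J_\mu$. Along the corresponding subsequence, for bounded $\varphi$ and $t\in I_j$,
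\[
\E^\Q\big[q^h_{\mu^k}\zeta^{k,h}_{t_{j+1}}\varphi(X_t)\big]\longrightarrow\E^\Q\big[q^h_\mu\zeta^h_{t_{j+1}}\varphi(X_t)\big].
\]
Sum over the histories with given $\omega_0,\dots,\omega_j$, and divide by the probability of these draws. This shows that $\Phi(\mu^k)_t\to\Phi(\mu)_t$. By \eqref{eq:mod}, the convergence is uniform on each block.
\end{proof}

\begin{remark}\label{rem:exist}
The last proof also applies, for any $r$ and $N$, when there are no messages and $\cC$ is replaced by the set of deterministic flows satisfying \eqref{eq:mod}. A fixed point of $\Phi$ is then a Nash equilibrium in which each player observes only her own state.
\end{remark}

\end{document}
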